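# Detection limits for significance testing in quantile regression with a growing number of predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of the hypothesis that a conditional quantile of $Y$ given $(X,Z)$ does not depend on a predictor $Z$ whose dimension $q$ grows with the sample size $n$. Volgushev, Birke, Dette and Neumeyer (2013) state that their Kolmogorov–Smirnov test detects alternatives whose Kolmogorov distance from the hypothesis is of larger order than $q/\sqrt n$. We show that the exact rate is $\sqrt{q/n}$. Their statistic attains it for every design, provided that the error densities are Lipschitz and the quantile estimator has a smooth Bahadur representation. If $Z$ has independent continuous coordinates and $q\le n$, no test does better, even with a known quantile curve. For independent Bernoulli$(q^{-b})$ predictors that are independent of $X$, with $q\to\infty$ and $q^7\le n$, we find the exact constant of the detection boundary for every $b\in(0,1)$. The Kolmogorov–Smirnov statistic attains this constant when $b\le b_0\approx0.147$. Finally, in the continuous design, tests that are quadratic in the true residual signs, such as Cramér–von Mises tests, lose more than any power of $q$.

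## 1 Introduction

Nonparametric estimates of conditional quantiles deteriorate quickly as predictors are added, so it matters whether a group of predictors $Z$ can be dropped. Tests that smooth over all covariates [see Lavergne and Vuong (2000) for the mean and Jeong et al. (2012) for quantiles] suffer from the dimension as the estimates do. Tests based on cumulated residuals [see Delgado and González Manteiga (2001)] smooth only over the retained predictor $X$.

Volgushev et al. (2013), henceforth VBDN, developed the second approach for quantiles. Their statistic estimates
$$
\Delta=\sup_{x,z}\big|E\big[(I\{Y\le q_\tau(X)\}-\tau)I\{X\le x\}I\{Z\le z\}\big]\big|,
$$
where $q_\tau(X)$ is the conditional $\tau$-quantile of $Y$ given $X$. In their Remark 3.7 the dimension $q$ of $Z$ may grow, and alternatives are detected if $\sqrt n\Delta/k_n\to\infty$. Here $k_n$ is an entropy exponent, equal to $q$ in their main example. They give no lower bound.

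The empirical distribution function of a uniform sample in dimension $q$ has error of order $\sqrt{q/n}$ [see Doerr (2014) for the lower bound, and Jacobs et al. (2025) for tests based on the upper bound]. This does not settle the question, because testing is often much easier than estimation. For unions of $k$ intervals, for example, the estimation rate is $\sqrt{k/n}$, while the testing rate is $k^{1/4}/\sqrt n$ [Diakonikolas et al. (2015)]. Bun et al. (2026) bound the cost of testing against a general class by Rademacher complexities. Their lower bound is attained for unions of intervals, and their upper bound is attained up to a logarithm for certain other classes. We know of no result that decides which behavior holds for the Kolmogorov distance in growing dimension.

We decide this question by showing that metric entropy obstructs testing as much as estimation when it is shared between two independent groups of predictors. This gives the rate $\sqrt{q/n}$ without logarithmic factors. For rare binary predictors we also obtain the sharp constant. Sharp boundaries are known for sparse linear and generalized linear alternatives [Ingster et al. (2010), Arias-Castro et al. (2011), Mukherjee et al. (2015)]. Our alternatives have no prescribed form, and the least favorable ones divide their energy between main effects and interactions of all orders.

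Section 2 introduces the model. Section 3 contains the rate and the constant, and Section 4 treats quadratic statistics. The proofs are in Appendix A, with auxiliary results in Appendix B.

## 2 Model, assumptions and test statistic

We observe $n$ independent copies of $(X,Y,Z)\in\mathbb R^d\times\mathbb R\times\mathbb R^q$. The level $\tau\in(0,1)$ and the law $Q$ of $O=(X,Y)$ are fixed. The dimension $q\ge1$ and the conditional law of $Z$ may change with $n$. Put
$$
\varepsilon=Y-q_\tau(X),\qquad S=I\{\varepsilon\le0\}-\tau,\qquad h(x,z)=E[S\mid X=x,Z=z].
$$
The hypothesis is $H_0:h=0$ a.s. We always assume the following.

**(M)** $X$ has a Lebesgue density. The densities $f_{\varepsilon|X}(\cdot|x)$ are bounded by $L$ and Lipschitz with constant $L$.

Let $\mathcal P_q$ be the set of laws with $(X,Y)\sim Q$ whose densities $f_{\varepsilon|X,Z}(\cdot|x,z)$ are bounded by $2L$ and Lipschitz with constant $2L$. This corresponds to condition (A5) of VBDN. Let $\mathcal P(\mu)\subset\mathcal P_q$ consist of the laws under which $Z\sim\mu$ is independent of $X$.

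Fix a compact cube $\mathcal D$ with $p_{\mathcal D}=P(X\in\mathcal D)>0$, and let $\Xi=\{\mathcal D\cap(-\infty,x]:x\in\mathbb R^d\}$. Let $\mathcal A$ be the class of orthants $(-\infty,z]\subset\mathbb R^q$, where $z_j=\infty$ is allowed. Define
$$
T(\Theta,A)=E[S\,I_\Theta(X)I_A(Z)],\qquad \Delta(P)=\sup_{\Theta\in\Xi,\,A\in\mathcal A}|T(\Theta,A)|.
$$
The *risk at separation $a$* of a test over a class of laws is its largest type I error plus its largest type II error over $\{\Delta\ge a\}$. We write $R_n(\mu,a)$ for the infimum of the risk over $\mathcal P(\mu)$. The tests in this infimum may use $\mu$ and $Q$, and hence $q_\tau$.

The statistic of VBDN is
$$
K_n=\sup_{\Theta\in\Xi,\,A\in\mathcal A}|T_n(\Theta,A)|,\qquad
T_n(\Theta,A)=\frac1n\sum_{i=1}^n\big(I\{Y_i\le\hat q_\tau(X_i)\}-\tau\big)I_\Theta(X_i)I_A(Z_i),
$$
where $\hat q_\tau$ is computed from $O_1,\dots,O_n$. For the upper bounds we assume that there are a constant $M$ and a linearization $\tilde q=q_\tau+n^{-1}\sum_i\phi_n(\cdot,O_i)$ with the following properties. Supremum norms of curves are taken over $\mathcal D$.

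**(E1)** $\|\hat q_\tau-\tilde q\|_\infty=O_P(n^{-1/2})$ and $\|\tilde q-q_\tau\|_\infty=O_P(n^{-1/4})$.

**(E2)** With probability tending to one, $\tilde q$ lies in the ball $C^{d+1}_M(\mathcal D)$ of functions whose derivatives of orders $0,\dots,d+1$ are bounded by $M$.

**(E3)** $\|E\phi_n(\cdot,O)\|_\infty=O(n^{-1/2})$ and $\sup_o\int_{\mathcal D}|\phi_n(x,o)|\,dP_X(x)\le M$.

**Remark 2.1.** These conditions do not involve $Z$. Under the smoothness and bandwidth assumptions of VBDN, their Lemmas A.1 and B.1 supply them for the estimator of Dette and Volgushev (2008). For this, $\mathcal D$ must lie in the interior of the support of $X$, and the bias $d_n^s$ from smoothing in $y$ must be $O(n^{-1/2})$. We do not need their conditions (A4) and (Z).

## 3 Main results

For a law $\nu$ on a Euclidean space, let $k(\nu,\epsilon)$ be the logarithm of the largest number of orthants that satisfy $\mathrm{Var}_\nu(I_A-I_{A'})\ge\epsilon$ pairwise.

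**Theorem 3.1.** *There is a constant $c_1>0$, depending only on $\tau,L,p_{\mathcal D}$, such that the following holds for all $n,q,\mu$ and all $\epsilon,\eta\in(0,1)$.*

*(a) Suppose that $Z\sim\mu$ has two disjoint independent subvectors with laws $\mu_1,\mu_2$, and that $k_i=k(\mu_i,\epsilon)>0$. Then*
$$
R_n\Big(\mu,\;c_1\sqrt\eta\,\epsilon^2\min\big\{1,(k_1k_2)^{1/4}n^{-1/2}\big\}\Big)\ge1-\eta .
$$

*(b) For any $\mu$ with $k=k(\mu,\epsilon)>0$, the same bound holds at separation $c_1\sqrt\eta\,\epsilon\min\{1,k^{1/4}n^{-1/2}\}$.*

The dependence within each subvector is arbitrary. The corresponding upper bound needs no independence at all.

**Theorem 3.2.** *If (E1)–(E3) hold, then $\sup_{\Theta,A}|T_n-T|=O_P(\sqrt{q/n})$, uniformly in $q$ and $P\in\mathcal P_q$.*

Together the two theorems determine the rate.

**Corollary 3.3.** *(a) If (E1)–(E3) hold and $a_n\sqrt{n/q}\to\infty$, the test $I\{K_n>a_n/2\}$ has risk tending to zero at separation $a_n$ over $\mathcal P_q$.*

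*(b) For each $\eta\in(0,1)$ there is $c_2>0$ such that $R_n(\mu,c_2\min\{1,\sqrt{q/n}\})\ge1-\eta$ for all $n,q$ and all products $\mu$ of $q$ continuous distributions.*

**Remark 3.4.** The alternatives in the lower bounds are regular. They leave the law of $(X,Y)$ unchanged. The nuisance function $F_{Z|X,\varepsilon}(z|x,0)$ in the expansion of VBDN equals the known function $F_Z(z)$.

The proof also applies to the densities $1+\psi$ with respect to $\mu$, with $\psi$ as constructed there. It then shows that testing uniformity on $[0,1]^q$ at a sufficiently small Kolmogorov distance $a$ requires at least of order $q/a^2$ observations.

**Remark 3.5.** Independence cannot be dropped from Theorem 3.1(a). Take $\Xi=\{\mathcal D\}$, the only set used in the lower bounds, and let $Z$ be the dummy coding of a uniform variable with $m$ levels. Then $k(\mu,\epsilon)\asymp m$ for small $\epsilon$. Since $\Delta$ is at most the $L^2$ norm of the cell means of $SI_{\mathcal D}(X)$, the chi-square test detects separation of order $m^{1/4}/\sqrt n$. This matches (b). Two independent variables of this kind match (a).

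We now turn to constants. Let $\mu$ be the law of $q$ independent Bernoulli$(p)$ variables, where $p=q^{-b}$ and $b\in(0,1)$ is fixed. An orthant is then the event that no feature from a given subset is present. Put
$$
k_n=(1-b)q^b\log q,\qquad v=\tau(1-\tau)p_{\mathcal D},\qquad a_n^*=\sqrt{2vk_n/n}.
$$
The detection boundary for sparse normal means [Ingster (1997), Donoho and Jin (2004)] is
$$
r_b=\begin{cases}(1-\sqrt b)^2,& b\le1/4,\\ (1/2-b)_+,& b>1/4.\end{cases}
$$
With $u_b=r_b/(1-b)$, define
$$
\Gamma(\lambda,u)=\sqrt\lambda\,e^{-\lambda}\Big\{\sqrt{u\lambda}+\sqrt{(1-u)(e^\lambda-1-\lambda)}\Big\},\qquad
c(b)=\max_{\lambda>0,\ 0\le u\le u_b}\Gamma(\lambda,u).
$$
By the Cauchy–Schwarz inequality, the maximum of $\Gamma(\lambda,u)$ over all $u\in[0,1]$ is
$$
\Gamma_0(\lambda)=\sqrt{\lambda e^{-\lambda}(1-e^{-\lambda})},
$$
attained only at $u=\lambda/(e^\lambda-1)$. The function $\Gamma_0$ has its maximum $c_0\approx0.510$ at the unique root $\lambda_0\approx1.4456$ of $1/\lambda+1/(e^\lambda-1)=1$. The corresponding $u$ is $\lambda_0-1$. Hence
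$$
c(b)=c_0\quad\text{if and only if}\quad b\le b_0:=(2/\lambda_0-1)^2\approx0.147 .
$$
For $b\ge1/2$ we have $c(b)\approx0.401$.

**Theorem 3.6.** *Consider this design with $q\to\infty$ and $q^7\le n$. In (b) and (c) assume (E1)–(E3).*

*(a) If $0<c<c(b)$, then $R_n(\mu,ca_n^*)\to1$.*

*(b) If $c>c(b)$, then $R_n(\mu,ca_n^*)\to0$. This is achieved by a test that uses $\mu$, $P_X$ and the estimator, but not $q_\tau$.*

*(c) If $c>c'>c_0$, the test $I\{K_n>c'a_n^*\}$ has risk tending to zero at separation $ca_n^*$ over $\mathcal P(\mu)$. Thus for $b\le b_0$ no test improves on $K_n$ even by a constant factor.*

**Remark 3.7.** In the formula for $c(b)$, the orthant carrying the signal has probability about $e^{-\lambda}$, and $u$ is the share of the signal's energy in main effects. A scan over subsets limits the total energy, and higher criticism limits the main effects. The second restriction binds exactly when $b>b_0$.

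We have not optimized the exponent 7. All our tests use deterministic critical values, and we make no claim about the bootstrap or about computing time.

## 4 Cramér–von Mises and other quadratic statistics

VBDN also suggest a Cramér–von Mises functional of $T_n$. Call a test *quadratic* if it rejects when
$$
\sum_{i,j}w_{ij}S_iS_j+\sum_iw_iS_i>w_0,
$$
where the coefficients are arbitrary functions of all covariates $(X_i,Z_i)_{i\le n}$ and of independent randomization. When $q_\tau$ is known, this covers Cramér–von Mises statistics with any covariate-based weight, and kernel statistics of the type in Jeong et al. (2012). Exact conditional critical values are allowed.

**Theorem 4.1.** *For all $D>0$ and $\eta\in(0,1)$ there is $c_3>0$ with the following property. Let $n,q$ be arbitrary and let $\mu$ be a product of $q$ continuous distributions. Then every quadratic test has risk at least $1-\eta$ over $\mathcal P(\mu)$ at separation $c_3\min\{1,q^D/\sqrt n\}$.*

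For example, let $q\asymp n^\gamma$ with $0<\gamma<1$. Quadratic tests then miss alternatives at a fixed distance from $H_0$, whereas $K_n$ detects every distance of larger order than $n^{-(1-\gamma)/2}$. The theorem concerns the true signs. It does not formally cover statistics in which $q_\tau$ is estimated.

## A Appendix: Proofs

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Constants $C$ do not depend on $n$ or $q$. Let $P_0=Q\otimes\mu$, which satisfies $H_0$.

Choose a smooth function $\Psi$ on $[0,1]$ that vanishes near $\tau$ and satisfies $\int_0^\tau\Psi=1=-\int_\tau^1\Psi$. Put
$$
\xi=I_{\mathcal D}(X)\Psi\big(F_{\varepsilon|X}(\varepsilon|X)\big),\qquad \kappa=E\xi^2=p_{\mathcal D}\int_0^1\Psi^2 .
$$
By approximating a step function, we can bring $\int\Psi^2$ arbitrarily close to $1/\{\tau(1-\tau)\}$. Then $p_{\mathcal D}^2/\kappa$ is arbitrarily close to $v$.

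**Lemma A.1.** *There is $\theta_0=\theta_0(L,\Psi)>0$ such that, if $\int\psi\,d\mu=0$ and $\|\psi\|_\infty\le\theta_0$, the law $dP_\psi=(1+\xi\psi(Z))\,dP_0$ belongs to $\mathcal P(\mu)$. It satisfies $h(x,z)=I_{\mathcal D}(x)\psi(z)$, and hence $T(\mathcal D,A)=p_{\mathcal D}\langle\psi,I_A\rangle$.*

**Proof.** Under $P_0$, the variable $F_{\varepsilon|X}(\varepsilon|X)$ is uniform and independent of $(X,Z)$. Thus $E_0[\xi|X,Z]=0$ and $E_0[S\xi|X,Z]=I_{\mathcal D}(X)$. The first identity preserves the law of $(X,Z)$, and the second gives $h$. The law of $(X,Y)$ is preserved because $\int\psi\,d\mu=0$. The new error density is $f_{\varepsilon|X}\{1+I_{\mathcal D}\psi\,\Psi(F_{\varepsilon|X})\}$. For small $\theta_0$ it is nonnegative and satisfies both bounds with constant $2L$. $\Box$

**Proof of Theorem 3.1.** We use the second moment method [Ingster and Suslina (2003)] with a rank-one prior. Its analysis through subgaussian factors is familiar from spiked matrices [Perry et al. (2018)]. Lemma B.1 extracts such factors from an arbitrary packing.

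Let $A_1,\dots,A_N$ be a packing for $\mu_1$ with $\log N=k_1$, so $N\ge2$. Apply Lemma B.1 to $x_i=I_{A_i}-\mu_1(A_i)$, and let $f_1=x_i-\bar x$ with probability $w_i$. Then $\int f_1\,d\mu_1=0$, $\|f_1\|\le1$ and $\|f_1\|_\infty\le2$. For an independent copy $f_1'$, the overlap $\rho_1=\langle f_1,f_1'\rangle$ satisfies
$$
Ee^{t\rho_1}\le e^{t^2/(2k_1)},\qquad t\in\mathbb R. \tag{A.1}
$$

At most one $x_i$ has $\|x_i-\bar x\|^2<\epsilon/4$, and its weight is at most $2^{-1/2}$. So $\|f_1\|^2\ge\epsilon/4$ with probability at least $1/4$. For $f_1=x_i-\bar x$ we have
$$
\|f_1\|^2=\langle f_1,I_{A_i}\rangle-\sum_jw_j\langle f_1,I_{A_j}\rangle .
$$
On that event, therefore, $\max_j|\langle f_1,I_{A_j}\rangle|\ge\epsilon/8$.

Construct $f_2$ and $\rho_2$ independently for $\mu_2$. Let $\psi=\pm\theta f_1\otimes f_2$ with a fair sign and $\theta\le\theta_0/4$. Condition this prior on the two events just described, whose intersection has probability at least $1/16$. A product of orthants is an orthant, so $\Delta(P_\psi)\ge p_{\mathcal D}\theta\epsilon^2/64$ on the support of the conditioned prior.

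Put $t=n\kappa\theta^2$. The chi-square divergence of the mixture of the laws $P_\psi^n$ from $P_0^n$ is
$$
\chi^2=E(1+\kappa\langle\psi,\psi'\rangle)^n-1\le16^2\,E[\cosh(t\rho_1\rho_2)-1].
$$
The last expectation is unconditioned, which is permissible because the integrand is nonnegative. With an independent standard normal variable $\mathcal N$, two applications of (A.1) give
$$
E\cosh(t\rho_1\rho_2)\le Ee^{t^2\rho_2^2/(2k_1)}=Ee^{t\rho_2\mathcal N/\sqrt{k_1}}\le Ee^{t^2\mathcal N^2/(2k_1k_2)}\le1+\frac{t^2}{k_1k_2},
$$
provided that $t^2\le k_1k_2/2$. The total variation distance is then at most $\frac12\sqrt{\chi^2}\le8t/\sqrt{k_1k_2}$. Part (a) follows with
$$
\theta=\min\Big\{\theta_0/4,\ \big(\eta\sqrt{k_1k_2}/(8\kappa n)\big)^{1/2}\Big\}.
$$
For (b), take $\mu_1=\mu$ and $\psi=\pm\theta f_1$. Then $\chi^2\le16(e^{t^2/(2k)}-1)$, and we choose $\theta$ as above with $k$ in place of $k_1k_2$. $\Box$

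For a curve $g$ on $\mathcal D$, let $S^g=I\{Y\le g(X)\}-\tau$. Define $T^g$ and $T_n^g$ with these signs, and put $e_g(x,z)=E[S^g-S\mid X=x,Z=z]$. Let
$$
\mathcal G_n=\{g\in C_{M+1}^{d+1}(\mathcal D):\|g-q_\tau\|_\infty\le n^{-1/5}\},\qquad g_\pm=\tilde q\pm\|\hat q_\tau-\tilde q\|_\infty .
$$
By (E1) and (E2), $g_\pm\in\mathcal G_n$ with probability tending to one. By monotonicity,
$$
T_n^{g_-}\le T_n\le T_n^{g_+}. \tag{A.2}
$$

**Lemma A.2.** *Assume (E1)–(E3). Let $\mathcal A'\subset\mathcal A$ have VC dimension at most $m$, where $m\ge1$. The following bounds hold uniformly in $q$, $\mathcal A'$ and $P\in\mathcal P_q$.*

*(a) $E\sup_{g\in\mathcal G_n,\Theta\in\Xi,A\in\mathcal A'}|T_n^g-T^g|\le C\sqrt{m/n}$.*

*(b) $\sup_{\Theta\in\Xi,A\in\mathcal A'}|T^{g_\pm}-T|=O_P(\sqrt{m/n})$.*

*(c) If $P\in\mathcal P(\mu)$ and $g\in\{\hat q_\tau,g_+,g_-\}$, then*
$$
\sup_{\Theta\in\Xi}\Big\|\int_\Theta e_g(x,\cdot)\,dP_X(x)\Big\|=O_P(n^{-1/2}).
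$$

**Proof.** (a) Consider the sets $B=\{(x,y):x\in\Theta,\ y\le g(x)\}$ and $B=\Theta\times\mathbb R$. Since $f_{\varepsilon|X}$ is bounded, their $L^2(Q)$ bracketing entropy is $O(\epsilon^{-2d/(d+1)})$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. Their Rademacher average is therefore $O(n^{-1/2})$. That of $\mathcal A'$ is at most $C\sqrt{m/n}$ by Lemma B.2(a). Now use $I_BI_A=(I_B+I_A-1)_+$, symmetrization and the contraction inequality.

(b) For each of the three curves in (c), the Lipschitz condition and (E1) give
$$
e_g(x,z)=f_{\varepsilon|X,Z}(0|x,z)\,\frac1n\sum_i\phi_n(x,O_i)+O_P(n^{-1/2}), \tag{A.3}
$$
uniformly in $x\in\mathcal D$ and $z$. For fixed $o$, the signed measure $\phi_n(x,o)f_{\varepsilon|X,Z}(0|x,z)\,dP_{X,Z}$ on $\mathcal D\times\mathbb R^q$ has total variation at most $2LM$. Its value on $\Theta\times A$ can thus be written as
$$
E[W'I_{\Theta\times A}(X',Z')\mid O=o]
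$$
for auxiliary variables $(W',X',Z')$ with $|W'|\le2LM$.

By Jensen's inequality, the expected supremum of the centered average of these values is at most that of the centered average of $W_i'I_{\Theta\times A}(X_i',Z_i')$. As in (a), the latter is at most $C\sqrt{m/n}$. The mean is $O(n^{-1/2})$ by (E3).

(c) Fix $z$ and apply the argument for (b) with $dP_X$ in place of $dP_{X,Z}$. The supremum over $\Theta$ of the absolute value of the integrated linear term in (A.3) has mean $O(n^{-1/2})$. By bounded differences, its variance is $O(1/n)$. Both bounds are uniform in $z$, so we may integrate its second moment with respect to $\mu$. $\Box$

**Proof of Theorem 3.2.** Orthants in $\mathbb R^q$ have VC dimension $q$. Combine (A.2) with Lemma A.2(a) and (b). $\Box$

The same argument shows that, for any nonrandom sequence of single orthants $A$,
$$
\sup_{\Theta\in\Xi}|T_n(\Theta,A)-T(\Theta,A)|=O_P(n^{-1/2}). \tag{A.4}
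$$

**Proof of Corollary 3.3.** Part (a) follows from Theorem 3.2. For (b), take a block of $m$ coordinates and thresholds with $P(Z_j\le z_j)=e^{-1/m}$. For a subset $J$ of the block, let $A_J=\{Z_j\le z_j\text{ for all }j\in J\}$. If $j\in J$, then
$$
\mathrm{Var}\big(E[I_{A_J}|Z_j]\big)=e^{-2|J|/m}(e^{1/m}-1)\ge e^{-2}/m,
$$
and this variance is zero otherwise. By orthogonality, $\mathrm{Var}(I_{A_J}-I_{A_{J'}})\ge e^{-2}|J\triangle J'|/m$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all subsets. A maximal packing therefore gives entropy at least $m/8$ at $\epsilon=e^{-2}/4$. Apply Theorem 3.1(a) to blocks of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$, or Theorem 3.1(b) if $q=1$. $\Box$

**Notation for Theorem 3.6.** Put $\Lambda=\log q$ and $t_r=\sqrt{2r\Lambda}$. The function
$$
\Upsilon(r)=2r-(2\sqrt r-1)_+^2
$$
is strictly increasing on $[0,1]$, and $\Upsilon(r_b)=(1-2b)_+$.

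The nonempty orthants in $\{0,1\}^q$ are $A_J=\{z:z_j=0\text{ for }j\in J\}$. Write $\lambda_J=-\log\mu(A_J)$, so that $p|J|\le\lambda_J=(1+o(1))p|J|$. Let $\omega=p/(1-p)$ and $\chi_j=(p-z_j)/\sqrt{p(1-p)}$. For $y\in[-1,1]^q$ define
$$
B_y=\prod_j(1+\sqrt\omega\,y_j\chi_j)-1-\sqrt\omega\sum_jy_j\chi_j,
$$
and write $B_J$ when $y$ is the indicator vector of $J$. These functions are orthogonal to $1$ and to all $\chi_j$, and
$$
\langle B_y,B_{y'}\rangle=\prod_j(1+\omega y_jy_j')-1-\omega\,y\cdot y'. \tag{A.5}
$$
Let $\alpha_J=|J|^{-1/2}\sum_{j\in J}\chi_j$ and $\beta_J=B_J/\|B_J\|$. Since $I\{z_j=0\}=(1-p)(1+\sqrt\omega\chi_j)$, we have
$$
I_{A_J}=e^{-\lambda_J}\Big\{1+\big(\sqrt{\lambda_J}+o(1)\big)\alpha_J+\big(\sqrt{e^{\lambda_J}-1-\lambda_J}+o(1)\big)\beta_J\Big\}, \tag{A.6}
$$
uniformly for $\lambda_J$ in compact subsets of $(0,\infty)$.

**Proof of Theorem 3.6(a).** We use a truncated second moment. The truncation of single coordinates follows Ingster (1997), and that over subsets follows Butucea and Ingster (2013).

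*Step 1: the prior.* Let $(\lambda,u)$ attain $c(b)$, and fix $\gamma\in(0,1)$. Put
$$
s=\lfloor\lambda/p\rfloor,\qquad V=2\gamma(1-b)s\Lambda,\qquad r=\gamma(1-b)u.
$$
Then $r<r_b$ if $b<1/2$, and $r=0$ otherwise. In both cases $\sqrt r<1-\sqrt b$.

Let $J$ be a uniformly random subset of size $s$, and put $\varsigma=\sqrt{(1-u)V}/\|B_J\|$, which does not depend on $J$. For $|I|\le s$ define
$$
F_I=t_r\sum_{j\in I}\chi_j+\varsigma B_I .
$$
Thus $F_J=\sqrt V(\sqrt u\,\alpha_J+\sqrt{1-u}\,\beta_J)$. By (A.5) and the convexity of $m\mapsto(1+\omega)^m-1-m\omega$,
$$
\langle F_I,F_{I'}\rangle=\|F_{I\cap I'}\|^2\le V|I\cap I'|/s. \tag{A.7}
$$

We modify $F_J$ twice. First replace $B_J$ by $B_y$, where $y_j=I\{j\in J\}-s/q$. This centering prevents detection by sums of interactions when $b$ is large. By (A.5), $\|B_y-B_J\|\to0$.

The variables $\sqrt\omega\,y_j\chi_j$ are independent, centered and bounded by one, and their total variance is bounded. Their sum therefore has bounded exponential moments, and so does $\sqrt\omega\sum_{j\in J}\chi_j$. Hence the modified function, divided by $\sqrt V$, has bounded moments of every order. Now clip it at $\pm q$ and subtract its mean. For large $q$ this changes it by at most $q^{-2}$ in $L^2(\mu)$.

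Call the result $G_J$. It has mean zero and satisfies
$$
\|G_J\|_\infty\le2q,\qquad \|G_J-F_J\|=o(\sqrt V),\qquad \langle G_J,\chi_j\rangle=t_r+O(q^{-2})\quad(j\in J).
$$
For two subsets let $m=|J\cap J'|$ and $\bar m=s^2/q$. Then $y\cdot y'=m-\bar m$, so (A.5) and $1+x\le e^x$ give
$$
\langle G_J,G_{J'}\rangle\le mt_r^2+C\Lambda(m-\bar m)^2/s+o(1). \tag{A.8}
$$

Use Lemma A.1 with $\psi=G_J/\sqrt{n\kappa}$. By (A.6),
$$
\Delta(P_\psi)\ge\big(c(b)+o(1)\big)\sqrt{2\gamma k_np_{\mathcal D}^2/(n\kappa)}.
$$
This exceeds $ca_n^*$ for large $n$ if $\gamma$ is close to one and $p_{\mathcal D}^2/\kappa$ is close to $v$.

*Step 2: truncation.* Let $\zeta=\xi/\sqrt\kappa$, and put
$$
W(f)=n^{-1/2}\sum_i\zeta_if(Z_i),\qquad \mathcal L(G)=\prod_i\big(1+n^{-1/2}\zeta_iG(Z_i)\big).
$$
The likelihood ratio of the alternative indexed by $J$ is $\mathcal L(G_J)$. Suppose that $G,G',f$ have supremum norms $O(q^2)$ and $L^2$ norms $O(\sqrt q)$, as all functions used below do. A Taylor expansion for one observation has remainder $O(q^3n^{-3/2})=o(1/n)$. Hence
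$$
E_0\big[\mathcal L(G)\mathcal L(G')e^{W(f)}\big]\le\exp\big\{\langle G,G'\rangle+\langle f,G+G'\rangle+\tfrac12\|f\|^2+o(1)\big\}. \tag{A.9}
$$

For a small $\delta>0$, let $\mathcal E_J$ be the event
$$
W(\chi_j)\le t_1\ \text{ for all }j\in J,\qquad W(F_I)\le\|F_I\|^2+\delta V\ \text{ for all }I\subset J.
$$
Apply (A.9) with $G'=0$ and with $f=(t_1-t_r)\chi_j$ or $f=\delta F_I$. Under the alternative indexed by $J$, the complement of $\mathcal E_J$ then has probability at most
$$
Cs\,q^{-(1-\sqrt r)^2}+2^se^{-\delta^2V/2+o(V)}\to0 .
$$
It remains to show that $\limsup E\,\Sigma(J,J')\le1$ for independent $J,J'$, where
$$
\Sigma(J,J')=E_0\big[\mathcal L(G_J)\mathcal L(G_{J'})I_{\mathcal E_J\cap\mathcal E_{J'}}\big].
$$
Indeed, the truncated mixture likelihood ratio then tends to one in $L^2$, and the untruncated one does so in $L^1$. We use the bound $P(m\ge l)\le\binom sl(s/q)^l$ and a small constant $\delta_0$, which is chosen before $\delta$.

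*Step 3: overlaps $m>\delta_0s$.* Take $f=-F_{J\cap J'}$ in (A.9). The truncation and (A.7) give
$$
\Sigma\le\exp\{Vm/(2s)+\delta V+o(V)\}.
$$
The probability of overlap $m$ is at most $2^s(s/q)^m=\exp\{-Vm/(2\gamma s)+o(V)\}$. These overlaps contribute $o(1)$ if $2\delta<\delta_0(1/\gamma-1)$.

*Step 4: overlaps $m\le\delta_0s$ when $b<1/2$.* Here $\bar m=q^{2b-1+o(1)}\to0$. For $m=0$, (A.8) and (A.9) give $\Sigma\le1+o(1)$. For $m\ge1$, take $f=-w\sum_{j\in J\cap J'}\chi_j$ with $w=(2t_r-t_1)_+$. Then
$$
\Sigma\le\exp\big\{m(t_r^2-w^2/2)+C\delta_0m\Lambda+o(1)\big\}=(1+o(1))\,q^{m(\Upsilon(r)+C\delta_0)} .
$$
The probability of overlap $m$ is at most $\bar m^m$. Since $\Upsilon(r)<1-2b$, the sum over $m\ge1$ tends to zero for small $\delta_0$.

*Step 5: overlaps $m\le\delta_0s$ when $b\ge1/2$.* Now $t_r=0$. Put $\Omega=\Lambda s^{-1}(m-\bar m)^2I\{m\le\delta_0s\}$. By (A.8), it suffices to show that $Ee^{C\Omega}\to1$. We have $E\Omega\le\Lambda\bar m/s\to0$.

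Let $\mathsf h$ be the function in Lemma B.2(c). Since $\mathsf h(x)/x^2$ decreases, for $0<x\le\delta_0s$ we have
$$
\bar m\,\mathsf h(x/\bar m)\ge\frac{x^2\,\bar m\,\mathsf h(\delta_0s/\bar m)}{(\delta_0s)^2}=\frac{(1-b+o(1))\Lambda x^2}{\delta_0s}.
$$
That lemma therefore gives $P(\Omega>x)\le2e^{-(1-b)x/(2\delta_0)}$ for all $x>0$ and large $q$. For small $\delta_0$ the variables $e^{C\Omega}$ are uniformly integrable, which completes the proof. $\Box$

For $0<\delta\le1$, let $\mathcal C_\delta$ be the class of differences $\Theta\setminus\Theta'$, with $\Theta'\subset\Theta$ in $\Xi$, that have $P_X$-measure at most $\delta^2p_{\mathcal D}$. Note that $\Xi\subset\mathcal C_1$.

**Lemma A.3.** *In the setting of Theorem 3.6, assume (E1)–(E3) and fix $\delta$. Uniformly over the null laws in $\mathcal P(\mu)$, and simultaneously for all $J$,*
$$
\sup_{\Theta\in\mathcal C_\delta}|T_n(\Theta,A_J)|\le\big(\delta\,\Gamma_0(\lambda_J)+o_P(1)\big)a_n^*.
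$$

**Proof.** Let $M_J$ be the supremum, over $g\in\mathcal G_n$ and $\Theta\in\mathcal C_\delta$, of the absolute centered empirical mean of $S^gI_\Theta(I_{A_J}-\mu(A_J))$. By (A.2) and Lemma A.2(a) and (c), the left side is at most $M_J+O_P(n^{-1/2})$, with a remainder common to all $J$. Lemma A.2(a) also gives $EM_J\le Cn^{-1/2}$.

We have the identity
$$
(S^g)^2=\tau(1-\tau)+(1-2\tau)S^g. \tag{A.10}
$$
So under $H_0$ the summands have variance at most $(1+o(1))\delta^2v\,e^{-\lambda_J}(1-e^{-\lambda_J})$.

Apply Lemma B.2(b) with $x_J=\log\binom q{|J|}+2\Lambda$. Then $\sum_Je^{-x_J}\to0$ and $x_J\le3q$. The inequalities $\binom ql\le(eq/l)^l$ and $x\log(e/x)\le1$ give
$$
x_J\le\lambda_Jk_n+p^{-1}+2\Lambda=\lambda_Jk_n+o(k_n). \tag{A.11}
$$
A union bound proves the lemma. $\Box$

**Proof of Theorem 3.6(c).** Lemma A.3 with $\delta=1$ controls the type I error. For the type II error, apply (A.4) to an orthant at which $\Delta$ is attained, and note that $n^{-1/2}=o(a_n^*)$. $\Box$

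**Proof of Theorem 3.6(b).** We argue along an arbitrary sequence of laws. Fix a small $\delta>0$. Choose a compact interval $\mathcal I\subset(0,\infty)$ outside which $\Gamma_0\le\delta$. Choose a finite grid $\Xi_0\subset\Xi$ such that every $\Theta\in\Xi$ contains some $\Theta'\in\Xi_0$ with $\Theta\setminus\Theta'\in\mathcal C_\delta$. Our test rejects if any of the tests below does.

*Step 1: reduction.* Reject in each of the following cases:

- $K_n>a_n^*$;
- $|T_n(\Theta,A_J)|>2\delta a_n^*$ for some $\Theta\in\Xi$ and some $J$ with $\lambda_J\notin\mathcal I$;
- $|T_n(\Theta,A_J)|>\delta a_n^*$ for some $\Theta\in\mathcal C_\delta$ and some $J$.

By Lemma A.3 and $c_0<1$, the type I error tends to zero. By (A.4), we are left with alternatives such that $\Delta\le2a_n^*$ and
$$
|T(\Theta,A_J)|\ge(c-3\delta)a_n^*\quad\text{for some }\Theta\in\Xi_0\text{ and some }J\text{ with }\lambda_J\in\mathcal I. \tag{A.12}
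$$

Recompute $\hat q_\tau$ from the first $\lceil\delta n\rceil$ observations, and let $n'$ be the number of remaining ones. We carry out Steps 2 and 3 for each $\Theta\in\Xi_0$ with $v_\Theta=\tau(1-\tau)P_X(\Theta)>0$. Summing over the remaining observations, put
$$
U(f)=(n'v_\Theta)^{-1/2}\sum_iS_i^{\hat q_\tau}I_\Theta(X_i)f(Z_i).
$$
Given the first subsample, $U(f)$ has mean $\langle H,f\rangle$, where
$$
H=\sqrt{n'/v_\Theta}\int_\Theta(h+e_{\hat q_\tau})(x,\cdot)\,dP_X(x).
$$
By Lemma A.2(c), the term involving $e_{\hat q_\tau}$ has norm $O_P(1)$. We may therefore condition on a first subsample for which this norm is at most $C$ and $\|\hat q_\tau-q_\tau\|_\infty\le n^{-1/5}$. Then $\|H\|\le C$ under $H_0$. Under both $H_0$ and the remaining alternatives, $\sup_A|\langle H,I_A\rangle|=O(\sqrt{k_n})$. Also $|\langle H,1\rangle|\le C$, because $\int h(x,z)\,d\mu(z)=0$.

*Step 2: total energy.* Reject if $U(\alpha_J)^2+U(\beta_J)^2>2(1+\delta)\lambda_Jk_n$ for some $J$ with $\lambda_J\in\mathcal I$.

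Let $f$ be a unit vector in the span of $\alpha_J,\beta_J$. Under $H_0$, the variable $U(f)$ has mean $O(1)$, variance at most $1+o(1)$, and summands of size $O(q/\sqrt n)$. By Bernstein's inequality, it exceeds $\sqrt{2(1+\delta/2)\lambda_Jk_n}$ with probability at most $\exp\{-(1+\delta/2+o(1))\lambda_Jk_n\}$. A finite net of directions and (A.11) show that the type I error tends to zero.

Under any law, $\mathrm{Var}\,U(f)=O(1)$. So the power tends to one if, for some such $J$,
$$
\langle H,\alpha_J\rangle^2+\langle H,\beta_J\rangle^2\ge2(1+2\delta)\lambda_Jk_n. \tag{A.13}
$$

*Step 3: main effects.* Put $r=r_b+\delta(1-b)$, which is below one for small $\delta$, and $y=\min(4r,1)$. Let $N$ be the number of $j$ with $|U(\chi_j)|>t_y$, and let $N_0=qP(|\mathcal N|>t_y)$. Reject if
$$
\max_j|U(\chi_j)|>2\sqrt\Lambda\qquad\text{or}\qquad N>N_0+\Lambda\sqrt{N_0+1}.
$$

Write $H_j=\langle H,\chi_j\rangle$. Each product $\chi_j\chi_l$ is a combination of at most four orthant indicators with coefficients $O(1/p)$. By (A.10),
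$$
\mathrm{Cov}\big(U(\chi_j),U(\chi_l)\big)=I\{j=l\}+O\big(p^{-1}\sqrt{k_n/n}\big)=I\{j=l\}+O(q^{-2}).
$$
The bivariate Berry–Esseen error is $O((np)^{-1/2})=O(q^{-2})$. Thus probabilities of rectangles for one or two of the $U(\chi_j)$ agree, up to $O(q^{-2})$, with those for independent normal variables with means $H_j$ and unit variances. Consequently
$$
EN=N_0+N_1+o(1),\qquad \mathrm{Var}\,N\le N_0+N_1+O(1),
$$
where
$$
N_1=\sum_j\big\{P(|\mathcal N+H_j|>t_y)-P(|\mathcal N|>t_y)\big\}.
$$
Each term of this sum lies between $0$ and $CH_j^2$. Under $H_0$ we have $\sum_jH_j^2=O(1)$. Chebyshev's inequality for $N$ and a union bound for the maximum show that the type I error tends to zero.

Now suppose that, for some $J$ with $\lambda_J\in\mathcal I$,
$$
\langle H,\alpha_J\rangle^2\ge2(u_b+2\delta)\lambda_Jk_n. \tag{A.14}
$$
The average of $|H_j|$ over $J$ is then at least $t_{r+\delta(1-b)}$. If some $|H_j|$ exceeds $3\sqrt\Lambda$, the maximum test rejects with probability tending to one. Otherwise a fixed positive fraction of the $j\in J$ have $|H_j|\ge t_r$, and so $N_1\ge q^{b-(\sqrt y-\sqrt r)^2+o(1)}$. Since $N_0+1\le q^{1-y+o(1)}$ and $y-2(\sqrt y-\sqrt r)^2=\Upsilon(r)$,
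$$
N_1^2/(N_0+1)\ge q^{2b-1+\Upsilon(r)+o(1)}.
$$
The exponent is positive because $r>r_b$. By Chebyshev's inequality, the power tends to one.

*Step 4: conclusion.* Take $\Theta$ and $J$ from (A.12). Since $v_\Theta\le v$,
$$
|\langle H,I_{A_J}\rangle|\ge\sqrt{2k_n}\big\{\sqrt{1-\delta}\,(c-3\delta)+o(1)\big\}.
$$
If both (A.13) and (A.14) fail, then (A.6) and the definition of $c(b)$ give
$$
|\langle H,I_{A_J}\rangle|\le\sqrt{2k_n}\big\{c(b)+2\sqrt{2\delta}+o(1)\big\}.
$$
For small $\delta$ these bounds contradict each other. Hence the test of Step 2 or Step 3 rejects with probability tending to one. $\Box$

**Proof of Theorem 4.1.** We use the correlation between short parities and conjunctions, a device from agnostic learning [Kalai et al. (2008), Feldman (2012)]. Choose $K$ from Lemma B.2(d) for error $\eta/2$, and put $l=\lceil2DK\rceil+1$. For bounded $q$ the claim follows from Corollary 3.3(b), so let $q$ be large.

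Let $\pi_j(z)=1$ if $z_j$ is at most a median of $Z_j$, and $\pi_j(z)=-1$ otherwise. The functions $\pi_J=\prod_{j\in J}\pi_j$ with $|J|=l$ are centered and orthonormal. Put $\tau_*=\min(\tau,1-\tau)$ and $\theta=\min\{\theta_0,\tau_*,q^D/\sqrt n\}$. Use Lemma A.1 with $\psi=\theta\pi_J$ and $J$ uniform. The orthant $\{\pi_j=1\text{ for }j\in J\}$ shows that $\Delta\ge p_{\mathcal D}2^{-l}\theta$.

Given $J$ and the covariates, the variables $I\{\varepsilon_i\le0\}$ can be generated as follows. Independently for each $i$, use the constant $I\{\tau>1/2\}$ with probability $1-2\tau_*$. Otherwise use $(1+\sigma_i)/2$, where the $\sigma_i$ are independent signs with means $\theta I_{\mathcal D}(X_i)\pi_J(Z_i)/\tau_*$. Under $P_0$ the signs are fair.

Condition on the covariates, on these choices and on the randomization of the test. Their joint law is the same under $P_0$ and under every $J$. The test is now a threshold function of degree two in $\sigma$. Let $\nu$ be the conditional law of $\sigma$, averaged over $J$, and put $\hat\nu(I)=E_\nu\prod_{i\in I}\sigma_i$. For nonempty $I$, orthonormality gives
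$$
E\hat\nu(I)^2=(p_{\mathcal D}\theta^2/\tau_*^2)^{|I|}\Big/\binom ql .
$$
Therefore
$$
E\sum_{1\le|I|\le K}\hat\nu(I)^2\le K(q^{2D}/\tau_*^2)^K\Big/\binom ql\le C/q .
$$
By Lemma B.2(d) and (e), the average power exceeds the rejection probability under $P_0$ by at most $\eta/2+e^K\sqrt{C/q}$. This is at most $\eta$ for large $q$. $\Box$

## B Technical results

The first lemma reweights a finite set so that it becomes subgaussian, with variance parameter the reciprocal of its entropy. The maximization in its proof is the usual one from mean-field theory.

**Lemma B.1.** *Let $x_1,\dots,x_N$, with $N\ge2$, be vectors of norm at most $1/2$ in a Hilbert space, and put $k=\log N$. There are probability weights $w_i\le N^{-1/2}$ such that, with $\bar x=\sum_iw_ix_i$,*
$$
\sum_iw_ie^{\langle u,x_i-\bar x\rangle}\le e^{\|u\|^2/(2k)}\qquad\text{for all }u.
$$

**Proof.** The function $\Phi(u)=\log\sum_ie^{\langle u,x_i\rangle}-\|u\|^2/(2k)$ has a global maximum at some $u_0$ in the span of the $x_i$. Take $w_i$ proportional to $e^{\langle u_0,x_i\rangle}$. The gradient vanishes at $u_0$, so $u_0=k\bar x$. The inequality $\Phi(u_0+u)\le\Phi(u_0)$ is then the asserted bound. Finally, $|\langle u_0,x_i\rangle|\le k/4$, so $w_i\le e^{k/2}/N=N^{-1/2}$. $\Box$

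The second lemma collects published results in the form used above.

**Lemma B.2.**

*(a) [van der Vaart and Wellner (1996), Sections 2.2 and 2.6] For a class of sets $B$ of VC dimension at most $m$, where $m\ge1$, any points $x_i$ and independent fair signs $\sigma_i$,*
$$
E\sup_B\Big|\frac1n\sum_i\sigma_iI_B(x_i)\Big|\le C\sqrt{m/n}.
$$

*(b) [Bousquet (2002)] Let $\mathcal M$ be the supremum of the absolute centered empirical means over a separable class of functions bounded by one, with variances at most $\sigma^2$. With probability at least $1-e^{-x}$,*
$$
\mathcal M\le2E\mathcal M+\sigma\sqrt{2x/n}+3x/n.
$$

*(c) [Hoeffding (1963), Theorem 4, with the Chernoff bound] A hypergeometric variable $m$ with mean $\bar m$ satisfies $P(|m-\bar m|\ge x)\le2e^{-\bar m\mathsf h(x/\bar m)}$, where $\mathsf h(x)=(1+x)\log(1+x)-x$.*

*(d) [Diakonikolas et al. (2010)] For every $\eta>0$ there is $K$, independent of $n$, with the following property. For every polynomial $\Pi$ of degree at most two, the probability of $\{\Pi>0\}$ under any $K$-wise uniform law on $\{-1,1\}^n$ is within $\eta$ of its probability under the uniform law.*

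*(e) [O'Donnell and Zhao (2018), Theorem 1.1] Every law $\nu$ on $\{-1,1\}^n$ is within total variation distance $e^K\big(\sum_{1\le|I|\le K}\hat\nu(I)^2\big)^{1/2}$ of a $K$-wise uniform law.*

## References

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334.

Bun, M., Desai, R. and Ferreira Pinto Jr., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.

Butucea, C. and Ingster, Yu. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.

Delgado, M. A. and González Manteiga, W. (2001). Significance testing in nonparametric regression based on the bootstrap. *Ann. Statist.* 29.

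Dette, H. and Volgushev, S. (2008). Non-crossing non-parametric estimates of quantile curves. *J. R. Stat. Soc. B* 70.

Diakonikolas, I., Kane, D. M. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *Proc. FOCS*.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Testing identity of structured distributions. *Proc. SODA*.

Doerr, B. (2014). A lower bound for the discrepancy of a random point set. *J. Complexity* 30.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Feldman, V. (2012). A complete characterization of statistical query learning with applications to evolvability. *J. Comput. System Sci.* 78.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

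Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Jacobs, P. M., Namjoo, F. and Phillips, J. M. (2025). Efficient and stable multi-dimensional Kolmogorov–Smirnov distance. arXiv:2504.11299.

Jeong, K., Härdle, W. K. and Song, S. (2012). A consistent nonparametric test for causality in quantile. *Econometric Theory* 28.

Kalai, A. T., Klivans, A. R., Mansour, Y. and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* 37.

Lavergne, P. and Vuong, Q. (2000). Nonparametric significance testing. *Econometric Theory* 16.

Mukherjee, R., Pillai, N. S. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. *Ann. Statist.* 43.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. *Proc. APPROX/RANDOM*. arXiv:1806.03569.

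Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Volgushev, S., Birke, M., Dette, H. and Neumeyer, N. (2013). Significance testing in quantile regression. *Electron. J. Stat.* 7. Numbering refers to arXiv:1206.3125.
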